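# Risk-averse mean field games: non-asymptotic approximation under rough closed-loop policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well mean field games (MFGs) capture discrete-time $N$-player games ($N$pGs) under a class of nested law-invariant risk measures that includes mixtures of average values at risk. States are Polish, actions are compact, the data are bounded and uniformly continuous (transitions in total variation), and a moment condition holds. To every $N$-player scenario we attach a mean field scenario with a random flow and a history-dependent representative player. Its flow matches the empirical one up to an error that does not depend on the policies.

If the policies have a modulus of continuity, the total and end exploitabilities of this scenario are bounded by the players' averages, up to an error in which the modulus is iterated from the scale $1/N$. For finite spaces, Lipschitz data, $\ell$-Lipschitz policies and $T\ge2$ decision dates, the error has order $\min\{1,N^{-1/2}+\ell^{T-1}/N\}$, which is optimal. For arbitrary policies, under a domination condition that allows degenerate transitions, the bound on end exploitability holds with a policy-free error once visible deviations are charged a minmax value. A converse holds with public randomization. Finally, we disprove a conjecture of Cheng and Jaimungal on end exploitability.

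## 1 Introduction

Mean field games were proposed in [HMC06] and [LL07] as tractable substitutes for symmetric games with many players. Building approximate Nash equilibria from mean field equilibria is well understood. It is harder to show that the MFG misses no equilibrium of the $N$pG, especially when players react to each other's states.

Under uniqueness, [CDLL19] does this with the master equation. Without uniqueness, [Lac20] proves for nondegenerate diffusions that closed-loop equilibria accumulate only at equilibria with a random flow, and [LLF23, Dje21] add common noise and converse statements. These three results are asymptotic. In discrete time, [IZ21] compares sets of equilibrium values for finite state spaces, positive transition probabilities and Lipschitz policies.

In degenerate models, threats sustain equilibria that the usual MFG does not see [CF18, DGG19], and [CR20] obtains this effect from an infinite horizon. That noise leaves most players without influence is classical in economics [FLP98, AS00, SW26]. All of these works use expected costs.

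For the nested risk measures of [Rus10], approximate Nash equilibria are built from mean field equilibria in [BLP21]; see [JGT26] for another model of risk aversion. The closest work to ours is that of Cheng and Jaimungal [CJ23], who treat the harder direction. Their Theorem 5.1 concerns Markov policies that depend continuously on the empirical measure. It produces a nearby deterministic flow whose total exploitability is at most the players' average plus an error.

That theorem leaves three questions. First, its error terms apply the modulus of the policies to the sampling error once per period, so for $\ell$-Lipschitz policies they are built on a quantity of order at least $\ell^{T-1}N^{-1/2}$. How rough may policies really be? Second, what remains true with no continuity at all? Third, does the theorem hold for end exploitability, the usual Nash gap, as conjectured in [CJ23, Remark 5.3]?

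Our contributions, under Assumptions 3.1–3.3, are as follows.

1. We approximate the empirical flow with a policy-free error, and we bound both total and end exploitability with the modulus iterated from the scale $1/N$ (Theorem 5.1(a),(b)). In finite games with Lipschitz data the error is $O(N^{-1/2}+\ell^{T-1}/N)$. Both terms are needed, so the threshold is $\ell\asymp N^{1/(T-1)}$ (Proposition 5.3).
2. Under the domination condition in Assumption 3.4, we remove every restriction on the policies by passing to a *monitored* exploitability (Theorem 5.1(c)). Theorem 5.4 gives a converse for games with public randomization. Both directions are non-asymptotic and hold at every level of exploitability.
3. We show that the conjecture is false as stated (Appendix A.2). In our setting, Theorem 5.1(b) restores it by giving the representative player a memory.

Our theorem does not formally contain that of [CJ23]. They allow abstract score operators, data that are only measurable in the player's own state, and tightness in place of a moment condition. Their flow is also deterministic, which is impossible in our range of policies (Remark 5.5).

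Section 2 explains the ideas, Section 3 sets up the model, and Section 4 defines the exploitabilities. The results are in Section 5, the proofs in Section 6, and the examples in Appendix A.

## 2 Heuristics on the approximation

### 2.1 Derivation

Feeding an approximate flow into an $\ell$-Lipschitz policy multiplies its error by $\ell$. To avoid this, we run the $N$pG itself as a common noise. The representative player carries a label $n$, uniform given that noise, and copies the action kernel of player $n$. Policies are then evaluated only at true histories, so their regularity plays no role in the flow error.

Regularity does matter for incentives. A real player shifts the empirical measure by $1/N$, and each of the $T-1$ rounds of reaction can multiply the shift by $\ell$. This gives the term $\ell^{T-1}/N$.

For arbitrary policies, a deviation has two kinds of outcome. A state that the prescribed action could not have produced may be punished by everyone. Any other state has, on average over the players, little effect on the population.

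### 2.2 Technical concerns

The representative player's noise must be independent of the common noise. After one step she is therefore no longer where her label is, and she needs a new one. A risk measure depends on the whole law of a continuation value. The relabelling must control the laws of two such values while keeping the label uniform.

We find it by duality, in the spirit of [Str65]. Treating continuation values as states goes back to [APS90], and bounding a transport problem by the entropy of the simpler dual potential is the idea of [HSM22]. Here the potentials are concave in one variable, which yields the rate $N^{-1/2}$ on finite spaces without a logarithm.

## 3 Setup and preliminaries

### 3.1 Notation

The state space $\mathbb X$ is a complete separable metric space, and the action space $\mathbb A$ is a compact metric space. Both metrics are denoted by $d$ and are at most $1$. Finite spaces carry the discrete metric and products the sum metric. We write $\mathcal W$ for the 1-Wasserstein distance and $\|p-p'\|=\sup_E|p(E)-p'(E)|$. All maps are Borel, and $[N]=\{1,\dots,N\}$.

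A *modulus* is a concave nondecreasing function on $[0,\infty)$ that is continuous and vanishes at $0$. We use freely that kernels can be realized by uniform variables [Kal02, Lemma 3.22] and that maximal couplings can be chosen Borel in their marginals.

For random variables in $[-B,B]$, or their laws, set
$$D(U,U')=\sup_{|q|\le B}\big\{\mathbb E(U-q)_+-\mathbb E(U'-q)_+\big\}.$$
Then $0\le D\le2B$, $D$ satisfies the triangle inequality, and $D$ is jointly convex under mixtures of laws. Also $D(U,U')\le\mathbb E(U-U')_+$ for every coupling.

### 3.2 Dynamics of the $N$pG

Decisions are taken at $t=0,\dots,T-1$. The data are kernels $P_t(x,\xi,a)\in\mathcal P(\mathbb X)$, costs $C_t(x,\xi,a)$, a terminal cost $C_T(x,\xi)$ and a risk measure $\rho$. All players start at $x_0$. A random initial state is obtained by making date $0$ uncontrolled.

Let $Z_t,R_t$ be independent public uniform variables, which policies may ignore. The public history is
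$$\mathbf H_t=(Z_0,\mathbf X_0,R_0,\dots,R_{t-1},Z_t,\mathbf X_t),\qquad\Theta_t=(\mathbf H_t,R_t).$$
A *scenario* $\boldsymbol\pi$ is any family of kernels $\pi^n_t(\Theta_t)\in\mathcal P(\mathbb A)$. Put
$$\mu_t=\frac1N\sum_n\delta_{X^n_t},\qquad\nu_t=\frac1N\sum_n\delta_{(X^n_t,A^n_t)}.$$
Given $\Theta_t$, and independently over $n$, we draw $A^n_t\sim\pi^n_t$ and $X^n_{t+1}\sim P_t(X^n_t,\mu_t,A^n_t)$. Let $q^n_t$ be the law of $X^n_{t+1}$ given $\Theta_t$. We write $\mathbf H^{n,y}_{t+1}$ for $\mathbf H_{t+1}$ with $X^n_{t+1}$ replaced by $y$.

### 3.3 Mean field scenarios

Let $\bar Z_t=(Z^c_t,Z^p_t)$ and $\bar R_t=(R^c_t,R^p_t)$ consist of independent uniforms, one *common* and one *private*. Define
$$\bar H_t=(\bar Z_0,\bar X_0,\bar R_0,\dots,\bar Z_t,\bar X_t),\qquad\bar\Theta_t=(\bar H_t,\bar R_t).$$
A *mean field scenario* $\alpha$ is a family of maps $\alpha_t$ with values in $\mathbb A$. It determines, recursively,
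$$\bar X_0=x_0,\qquad\bar A_t=\alpha_t(\bar\Theta_t),\qquad\bar X_{t+1}\sim P_t(\bar X_t,\xi_t,\bar A_t).$$
Here $\xi_t$ and $\psi_t$ denote the laws of $\bar X_t$ and $(\bar X_t,\bar A_t)$ with the common variables frozen. The flow is exactly consistent:
$$\xi_{t+1}=\Phi_t\psi_t,\qquad\Phi_t\psi:=\int P_t(x,\psi_{\mathbb X},a)\,\psi(dx,da),$$
where $\psi_{\mathbb X}$ is the state marginal.

### 3.4 Score operators

For a function $u$ of the next history and $b\in\mathbb A$, set
$$G^n_tu(\Theta_t,b)=C_t(X^n_t,\mu_t,b)+\rho\big(u(\mathbf H^{n,Y}_{t+1})\big),\qquad Y\sim P_t(X^n_t,\mu_t,b),$$
$$\bar G_tu(\bar\Theta_t,b)=C_t(\bar X_t,\xi_t,b)+\rho\big(u(\bar\Theta_t,\bar Z_{t+1},Y)\big),\qquad Y\sim P_t(\bar X_t,\xi_t,b).$$
The current history is frozen, and $Y$ is independent of the other new variables.

For mixtures of average values at risk, these operators correspond to [CJ23, Appendix A.3], except that we place the opponents' private randomization inside $\rho$. The two conventions agree if the opponents' actions are pure or if $\rho=\mathbb E$.

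### 3.5 Technical assumptions

The first three assumptions are in force throughout.

**Assumption 3.1.** We have $\sum_{t=0}^T\|C_t\|_\infty\le B$, where $B\ge1$. There is a modulus $\eta$ such that
$$\|P_t(x,\xi,a)-P_t(x',\xi',a')\|+|C_t(x,\xi,a)-C_t(x',\xi',a')|\le\eta\big(d(x,x')+\mathcal W(\xi,\xi')+d(a,a')\big),$$
and likewise for $C_T$.

**Assumption 3.2.** There are $\check c\ge1$ and $\sigma:\mathbb X\to[1,\infty)$, with relatively compact sublevel sets, such that $\int\sigma\,dP_t(x,\xi,a)\le\check c\,\sigma(x)$.

**Assumption 3.3.** On variables with values in $[-B,B]$, $\rho$ preserves constants and satisfies $\rho(U)-\rho(U')\le L\,D(U,U')$.

Thus $\rho$ is law invariant and monotone. It is $L$-Lipschitz in $L^1$ and $2BL$-Lipschitz in total variation. The formula $\mathrm{AVaR}_\kappa(U)=\min_q\{q+\kappa^{-1}\mathbb E(U-q)_+\}$ shows that finite mixtures of these measures qualify. The score operators are continuous in $b$, so Borel minimizers exist, and all value functions below are bounded by $B$.

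The next assumption is used only where stated.

**Assumption 3.4.** There are jointly Borel sets $S=S_t(x,\xi,a)\subseteq\mathbb X$ with $P_t(x,\xi,a)(S)=1$ and
$$P_t(x,\xi,b)(E\cap S)\le\eta\big(P_t(x,\xi,a)(E)\big)\qquad\text{for all }b\text{ and }E.$$

On finite spaces this holds, with $S$ the support and a linear modulus, if the nonzero transition probabilities are bounded below. Deterministic and absorbing transitions are therefore allowed. It also holds on $\mathbb R^k$ for a bounded drift plus noise that is standard Gaussian ($S=\mathbb X$) or uniform on a ball ($S$ the shifted ball).

**Definition 3.5.** Let $\vartheta$ be a modulus. A scenario is *$\vartheta$-stable* if
$$\frac1N\sum_{m\notin\Gamma}\mathcal W\big(\pi^m_t(\theta),\pi^m_t(\theta')\big)\le\vartheta(|\Gamma|/N)$$
whenever the histories $\theta,\theta'$ differ only in the state paths of players in $\Gamma\subseteq[N]$.

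The symmetrically continuous scenarios of [CJ23] are stable, with the same modulus up to constant factors.

### 3.6 Error terms

Let $\mathfrak n_\Lambda(u)$ be the least size of a $u$-net of $\{\sigma\le\Lambda\}\times\mathbb A$. Define
$$\mathfrak r_N=\inf_{\Lambda\ge\sigma(x_0),\ 0<\epsilon\le1}\Big\{\frac1\Lambda+\epsilon+\frac1{\sqrt N}\int_\epsilon^2\sqrt{\mathfrak n_\Lambda(u)}\,u^{-3/4}du\Big\}.$$
Then $1/(2\sqrt N)\le\mathfrak r_N\to0$. For a modulus $\vartheta$, put
$$g(s)=s+\eta(s+\vartheta(s)),\qquad\mathfrak i_N=g^{\circ(T-1)}(1/N).$$

Below, $c$ denotes constants depending only on $T,B,L,\check c,\sigma(x_0)$. The letter $\beta$ denotes moduli built from $\eta$ and the identity by sums, compositions and positive multiples, in a way that depends only on the same parameters. Both may change from line to line. In particular, $\beta$ is linear when $\eta$ is.

## 4 Exploitabilities in $N$pGs and MFGs

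### 4.1 Exploitabilities in $N$pGs

Start from $J^n_T=V^n_T=C_T(X^n_T,\mu_T)$. The score and the best-response value of player $n$ are
$$J^n_t=\int_0^1\!\!\int G^n_tJ^n_{t+1}(\Theta_t,a)\,\pi^n_t(da)\,dR_t,\qquad V^n_t=\int_0^1\min_bQ^n_t(\Theta_t,b)\,dR_t,$$
where $Q^n_t=G^n_tV^n_{t+1}$. Following [CJ23], the *end* and *total exploitabilities* are
$$\mathcal R^n_t=\mathbb E[J^n_t-V^n_t],\qquad\mathfrak R^n=\sum_{t<T}L^t\,\mathbb E\big[Q^n_t(\Theta_t,A^n_t)-\min_bQ^n_t(\Theta_t,b)\big].$$
The usual Nash gap is $\mathcal R^n_0$.

### 4.2 Exploitabilities in MFGs

Start from $\bar J_T=\bar V_T=C_T(\bar X_T,\xi_T)$. With $\bar Q_t=\bar G_t\bar V_{t+1}$, set
$$\bar J_t=\int\bar G_t\bar J_{t+1}(\bar\Theta_t,\bar A_t)\,d\bar R_t,\qquad\bar V_t=\int\min_b\bar Q_t(\bar\Theta_t,b)\,d\bar R_t.$$
Define $\bar{\mathcal R}_t$ and $\bar{\mathfrak R}$ by the formulas of Section 4.1, with bars throughout.

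By induction, $\bar Q_t$ depends on the history only through $\bar X_t$ and the common variables. Hence $\bar{\mathfrak R}$ is determined by the flow. For a deterministic flow it is the mean field total exploitability of [CJ23].

### 4.3 Monitored exploitability

Define the *threat value* by $M_T=C_T$ and
$$M_t(x,\xi)=\max_{\psi:\,\psi_{\mathbb X}=\xi}\mathsf m_t(x,\psi),\qquad\mathsf m_t(x,\psi)=\min_b\big\{C_t(x,\psi_{\mathbb X},b)+\rho\big(M_{t+1}(Y,\Phi_t\psi)\big)\big\},$$
where $Y\sim P_t(x,\psi_{\mathbb X},b)$. Lemma 6.4 shows that the maximum is attained.

Under Assumption 3.4, write $S=S_t(\bar X_t,\xi_t,\bar A_t)$. Set $\bar V^S_T=\bar V_T$ and $\bar V^S_t=\int\min_b\bar Q^S_t(\bar\Theta_t,b)\,d\bar R_t$, where
$$\bar Q^S_t(\bar\Theta_t,b)=C_t(\bar X_t,\xi_t,b)+\rho\Big(1_S(Y)\,\bar V^S_{t+1}(\bar\Theta_t,\bar Z_{t+1},Y)+1_{S^c}(Y)\,M_{t+1}(Y,\xi_{t+1})\Big)\tag{4.1}$$
and $Y\sim P_t(\bar X_t,\xi_t,b)$. The *monitored exploitability* is $\bar{\mathcal R}^S_t=\mathbb E[\bar J_t-\bar V^S_t]$.

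The measure $\psi_t$ is admissible in $M_t(\bar X_t,\xi_t)$, and the choice $b=\bar A_t$ gives $Y\in S$ almost surely. Backward induction therefore yields
$$\bar V_t\le\bar V^S_t\le\min\{\bar J_t,\,M_t(\bar X_t,\xi_t)\}.\tag{4.2}$$
In particular, $0\le\bar{\mathcal R}^S_t\le\bar{\mathcal R}_t$.

## 5 Approximation capability under rough policies

In this section
$$\mathfrak E=\beta(\mathfrak r_N),\qquad\mathfrak E_\vartheta=\mathfrak E+c\,\eta(\mathfrak i_N),$$
for suitable $\beta$ and $c$ as in Section 3.6. The term $\mathfrak E$ tends to $0$ and does not depend on the policies.

**Theorem 5.1.** *Suppose Assumptions 3.1–3.3. For every $N$ and every $N$-player scenario $\boldsymbol\pi$, there are a mean field scenario and a coupling of the two with the following properties.*

*(a) $\mathbb E\,\mathcal W(\nu_t,\psi_t)\le\mathfrak E$ for $t<T$, and $\mathbb E\,\mathcal W(\mu_T,\xi_T)\le\mathfrak E$.*

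*(b) If $\boldsymbol\pi$ is $\vartheta$-stable, then for all $t$,*
$$\Big|\bar{\mathfrak R}-\frac1N\sum_n\mathfrak R^n\Big|\le\mathfrak E_\vartheta,\qquad\bar{\mathcal R}_t\le\frac1N\sum_n\mathcal R^n_t+\mathfrak E_\vartheta.$$

*(c) If Assumption 3.4 holds, then for all $t$, with no condition on $\boldsymbol\pi$,*
$$\bar{\mathcal R}^S_t\le\frac1N\sum_n\mathcal R^n_t+\mathfrak E.$$

On finite spaces we may take $\sigma\equiv1$, which gives $\mathfrak r_N\le5\sqrt{|\mathbb X||\mathbb A|/N}$. This has the following consequence.

**Corollary 5.2.** *Let $\mathbb X,\mathbb A$ be finite, let $\eta$ be linear, and let $\vartheta(s)=\ell s$ with $\ell\ge1$. Then, with $C$ depending only on $T,B,L,\eta$,*
$$\mathfrak E\le C\sqrt{\frac{|\mathbb X||\mathbb A|}N},\qquad\mathfrak E_\vartheta\le C\bigg(\sqrt{\frac{|\mathbb X||\mathbb A|}N}+\frac{\ell^{T-1}}N\bigg).$$

The dependence on $N$ and $\ell$ cannot be improved. The proof of the next statement is in Appendix A.1.

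**Proposition 5.3.** *Let $T\ge2$, $N\ge1$ and $\ell\ge1$. There is a risk-neutral game on $\mathbb X=\mathbb A=\{0,1\}$, satisfying Assumptions 3.1–3.4 with $B=2$ and $\eta(s)=2s$, that has the following scenario. All players use the same $\ell$-Lipschitz function of $\mu_t$, all their exploitabilities vanish, and every mean field scenario and coupling satisfy*
$$\max_{t<T}\mathbb E\,\mathcal W(\nu_t,\psi_t)+\min\{\bar{\mathcal R}_0,\bar{\mathfrak R}\}\ge\frac{16^{1-T}}2\min\Big\{1,\frac1{\sqrt N}+\frac{\ell^{T-1}}N\Big\}.$$
*Moreover, in this class of games the flow error alone can be at least $(12N)^{-1/2}$.*

The converse shows that monitored exploitability admits no spurious equilibria. Its scenarios use the public variables $Z_t,R_t$, and its threats need not be credible.

**Theorem 5.4.** *Suppose Assumptions 3.1–3.3. Let $\alpha$ be a mean field scenario and let $N\ge1$.*

*(a) Some $0$-stable $N$-player scenario has $\mathcal R^n_t\le\bar{\mathcal R}_t+\mathfrak E$ for all $n,t$.*

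*(b) Under Assumption 3.4, some $N$-player scenario has $\mathcal R^n_t\le\bar{\mathcal R}^S_t+\mathfrak E$ for all $n,t$.*

*In both cases the flows can be coupled as in Theorem 5.1(a).*

**Remark 5.5.** Random flows are unavoidable. Take $T=2$, zero costs and independent fair binary states at time $1$. Let each player then choose action $1$ with probability $\min\{1,\sqrt N(\mu_1(1)-\frac12)_+\}$. Here $\mathfrak E_\vartheta=O(N^{-1/2})$, yet the central limit theorem gives $\nu_1$ a nondegenerate limit law.

## 6 Proofs

We use Jensen's inequality for moduli without comment. Write $\mu(\sigma)=\int\sigma\,d\mu$. Under any policies, Assumption 3.2 gives $\mathbb E\mu_t(\sigma)\le c$ and $\mathbb E\sigma(\bar X_t)\le c$. Whenever two games are coupled, we set
$$w_t=\mathcal W(\mu_t,\xi_t)+\mathfrak r_N\,\mu_t(\sigma).$$

### 6.1 Empirical measures

**Lemma 6.1.** *Let $E^n=(Y^n,A^n)$, $n\in[N]$, be independent, and let $s=\frac1N\sum_n\mathbb E\sigma(Y^n)$. Let $\mathcal G$ be a class of functions on $[N]\times\mathbb X\times\mathbb A$ bounded by $c_0$. Suppose that, for all $\Lambda\ge\sigma(x_0)$ and $0<u\le2$, $\mathcal G$ splits into at most $\exp(c_0\mathfrak n_\Lambda(u)u^{-3/2})$ parts of uniform diameter at most $c_0u$ on $\{\sigma\le\Lambda\}$. Then, in outer expectation,*
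$$\mathbb E\sup_{\varphi\in\mathcal G}\Big|\frac1N\sum_n\big(\varphi(n,E^n)-\mathbb E\varphi(n,E^n)\big)\Big|\le c_1s\,\mathfrak r_N,$$
*where $c_1$ depends only on $c_0$. In particular, the empirical measure of the $E^n$ is within $cs\,\mathfrak r_N$ of its mean in expected $\mathcal W$-distance.*

*Proof.* The set $\{\sigma>\Lambda\}$ contributes at most $2c_0s/\Lambda$. Multiply the functions by $1_{\{\sigma\le\Lambda\}}$ and add the zero function. The centered averages $\zeta_\varphi$ satisfy $|\zeta_\varphi-\zeta_{\varphi'}|\le2\|\varphi-\varphi'\|_\infty$. By Hoeffding's lemma, their increments are sub-Gaussian for $\varrho=\|\varphi-\varphi'\|_\infty/\sqrt N$.

Dudley's bound [Wai19, Theorem 5.22] states that
$$\mathbb E\sup(\zeta_\varphi-\zeta_{\varphi'})\le2\,\mathbb E\sup_{\varrho\le\delta}(\zeta_\varphi-\zeta_{\varphi'})+32\int_{\delta/4}^{\operatorname{diam}}\sqrt{\log\mathcal N(u,\varrho)}\,du,$$
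where $\mathcal N$ is the covering number. Take $\delta=4c_0\epsilon/\sqrt N$, use $s\ge1$, and optimize over $\Lambda$ and $\epsilon$.

For the last claim, take the 1-Lipschitz functions bounded by $2$. Rounding their values on a $u$-net gives at most $(1+4/u)^{\mathfrak n_\Lambda(u)}$ parts of diameter at most $3u$. ∎

### 6.2 The relabelling lemma

Fix $\boldsymbol\pi$ and $t<T$, and abbreviate $\Theta=\Theta_t$ and $H=\mathbf H_{t+1}$. Given $\Theta$, let $(I,\tilde Y)$ be independent of $H$ with law $\frac1N\sum_n\delta_n\otimes q^n_t$. For a kernel $K(H,n,y)\in\mathcal P([N])$, draw $I'\sim K(H,I,\tilde Y)$.

For fixed $(\Theta,n,y)$, define four laws:

- $\lambda^J_y$ and $\lambda^V_y$ are the laws of $J^n_{t+1}(H^{n,y})$ and $V^n_{t+1}(H^{n,y})$;
- $\tilde\lambda^J_y$ and $\tilde\lambda^V_y$ are the laws of $J^m_{t+1}(H)$ and $V^m_{t+1}(H)$ when $m\sim K(H,n,y)$.

Put $\Delta(\Theta,n,y)=D(\tilde\lambda^J_y,\lambda^J_y)+D(\lambda^V_y,\tilde\lambda^V_y)$.

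**Lemma 6.2.** *There is a kernel $K=K_t$ such that $I'$ is uniform given $H$ and*
$$\mathbb E\big[d(\tilde Y,X^{I'}_{t+1})+\Delta(\Theta,I,\tilde Y)\big]\le c\,\mathfrak r_N.$$

*Proof. Step 1: a saddle problem.* The kernels form a convex, weakly compact subset of $L^2(\operatorname{Law}(H,I,\tilde Y);\mathbb R^N)$.

As multipliers, take bounded functions $f_m(H)$, $m\in[N]$, and functions $\phi(\Theta,n,y;\cdot)$, $\chi(\Theta,n,y;\cdot)$ on $[-B,B]$. We require the latter two to be convex, nondecreasing, 1-Lipschitz and zero at $-B$. Suppressing $\Theta$, put
$$k(n,y;x,j,v)=d(y,x)+\phi(n,y;j)-\chi(n,y;v),\qquad z^m=\big(X^m_{t+1},J^m_{t+1}(H),V^m_{t+1}(H)\big),$$
and define
$$\mathcal L=\mathbb E\Big[k(I,\tilde Y;z^{I'})-f_{I'}+\frac1N\sum_m\big(f_m-k(m,X^m_{t+1};z^m)\big)\Big].$$
This is affine in the multipliers, and affine and weakly continuous in $K$. Fan's minimax theorem [Fan53, Theorem 2] applies to convex–concave functions that are lower semicontinuous on a compact minimizing set. It gives $\min_K\sup\mathcal L=\sup\min_K\mathcal L$.

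*Step 2: the dual value.* Fix the multipliers and put $\varphi_H(n,y)=\min_m\{k(n,y;z^m)-f_m\}$. Minimize over $K$ pointwise, and use $f_m-k(m,X^m_{t+1};z^m)\le-\varphi_H(m,X^m_{t+1})$. This gives
$$\min_K\mathcal L\le\mathbb E\,\frac1N\sum_n\Big(\int\varphi_H(n,y)\,q^n_t(dy)-\varphi_H(n,X^n_{t+1})\Big).\tag{6.1}$$

We show that, given $\Theta$, the random function $\varphi_H$ lies in a small deterministic class. For $z=(x,j,v)\in\mathbb X\times[-B,B]^2$, let
$$F(z)=\inf_{n,y}\{k(n,y;z)-\varphi_H(n,y)\}.$$
The function $F$ is 1-Lipschitz in each variable and concave in $v$. Its definition gives $\inf_z\{k(n,y;z)-F(z)\}\ge\varphi_H(n,y)$, and $F(z^m)\ge f_m$ gives the reverse inequality. The infimum over $x$ is attained at $x=y$. Hence
$$\varphi_H(n,y)=F^*(n,y):=\inf_{j,v}\{\phi(n,y;j)-\chi(n,y;v)-F(y,j,v)\}.$$
Additive constants cancel in (6.1), so we may assume $|F|\le1+4B$.

The concave 1-Lipschitz functions on $[-B,B]$ with this bound split into $\exp(cu^{-1/2})$ parts of uniform diameter at most $u$. This is Bronshtein's theorem [vdVW96, Corollary 2.7.10]. Apply it to $F(x,j,\cdot)$, with $x$ in a $u$-net of $\{\sigma\le\Lambda\}$ and $j$ in a $u$-net of $[-B,B]$. The possible functions $F$ then split into $\exp(c\,\mathfrak n_\Lambda(u)u^{-3/2})$ parts of diameter at most $5u$ on $\{\sigma\le\Lambda\}$.

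The transforms $F^*$ inherit this splitting and are bounded by $1+6B$. Lemma 6.1, applied given $\Theta$, bounds (6.1) by $c\,\mathfrak r_N$.

*Step 3: the kernel.* By Steps 1 and 2, some $K$ has $\sup\mathcal L\le c\,\mathfrak r_N$. Since $f$ is arbitrary, this forces $\mathbb P(I'=m\mid H)=1/N$.

Given $\Theta$, resampling $X^n_{t+1}$ from $q^n_t$ does not change the law of $H$. Therefore
$$\mathcal L=\mathbb E\Big[d(\tilde Y,X^{I'}_{t+1})+\int\phi\,d(\tilde\lambda^J-\lambda^J)+\int\chi\,d(\lambda^V-\tilde\lambda^V)\Big],$$
with the multipliers and laws evaluated at $(\Theta,I,\tilde Y)$. Choose $\phi=(\cdot-q)_+$ and $\chi=(\cdot-q')_+$, where the Borel functions $q,q'$ of $(\Theta,n,y)$ take countably many values and nearly attain the two suprema in $\Delta$. ∎

### 6.3 The mean field counterpart and proof of Theorem 5.1(a)

Let the common variables simulate the $N$pG. We take $Z_0=Z^c_0$ and $R_t=R^c_t$, and use $Z^c_{t+1}$ to draw $(\mathbf A_t,Z_{t+1},\mathbf X_{t+1})$. The representative player draws a uniform label $I_0$ from $Z^p_0$. At time $t$, with $n=I_t$, write
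$$p_b=P_t(\bar X_t,\xi_t,b),\qquad p'_b=P_t(X^n_t,\mu_t,b).$$
She proceeds as follows.

1. Using $R^p_t$, she draws $a=\bar A_t\sim\pi^n_t(\Theta_t)$. She then moves to $\bar X_{t+1}\sim p_a$.
2. Using part of $Z^p_{t+1}$, she draws $\tilde Y\sim\gamma(\bar X_{t+1},\cdot)$, where $\gamma$ is the kernel of a maximal coupling from $p_a$ to $p'_a$.
3. Using an independent part of $Z^p_{t+1}$, she draws $I_{t+1}\sim K_t(\mathbf H_{t+1},n,\tilde Y)$.

Since $\xi_t$ depends only on earlier actions, this defines $\alpha$ recursively.

Suppose $I_t$ is uniform given the common variables up to $R^c_t$. Given those variables, $(I_t,\tilde Y)$ has law $\frac1N\sum_n\delta_n\otimes q^n_t$ and is independent of $Z^c_{t+1}$. By Lemma 6.2, $I_{t+1}$ is then uniform given the common variables. By induction this holds at all times, and $\Delta_t:=\Delta(\Theta_t,I_t,\tilde Y)$ satisfies $\mathbb E\Delta_t\le c\,\mathfrak r_N$.

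Put $d_t=d(\bar X_t,X^{I_t}_t)$ and $e_t=d_t+w_t+\mathfrak r_N\sigma(\bar X_t)$. Then $\|p_b-p'_b\|\le\eta(e_t)$ for every $b$. Given the common variables, $(\bar X_t,X^{I_t}_t)$ couples $\xi_t$ and $\mu_t$. Hence
$$\mathbb Ee_t\le2\,\mathbb Ed_t+c\,\mathfrak r_N,\qquad\mathbb Ed_{t+1}\le\eta(\mathbb Ee_t)+c\,\mathfrak r_N.$$
Since $d_0=0$, it follows that
$$\mathbb Ee_t\le\beta(\mathfrak r_N),\qquad t\le T.\tag{6.2}$$

The same coupling places $\psi_t$ within $\mathbb Ed_t$ of $\frac1N\sum_n\delta_{X^n_t}\otimes\pi^n_t$ in expected distance. By Lemma 6.1, the latter measure is within $c\,\mathfrak r_N$ of $\nu_t$ in expected distance. This proves (a). ∎

**Lemma 6.3.** *The variable $u_t=(\bar J_t-J^{I_t}_t)_+$ satisfies $\mathbb Eu_t\le\beta(\mathfrak r_N)$.*

*Proof.* We have $u_T\le\eta(e_T)$. For $t<T$, condition on $\bar\Theta_t$ and write $\mathbb E'$ for the conditional expectation. The law of $J^{I_{t+1}}_{t+1}$ is $\int\tilde\lambda^J_y\,p'_a(dy)$, whereas $G^n_tJ^n_{t+1}(\Theta_t,a)$ applies $\rho$ to $\int\lambda^J_y\,p'_a(dy)$. The properties of $D$ give
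$$\bar G_t\bar J_{t+1}(\bar\Theta_t,a)-G^n_tJ^n_{t+1}(\Theta_t,a)\le\eta(e_t)+L\,\mathbb E'[u_{t+1}+\Delta_t].$$
Integration over $\bar R_t$ turns the left side into $\bar J_t-J^{I_t}_t$. Now use (6.2) and backward induction. ∎

### 6.4 Proof of Theorem 5.1(b)

Consider an outside observer who faces the flow $\mu$ without affecting it. Put $\hat V_T(x;\mathbf H_T)=C_T(x,\mu_T)$ and
$$\hat Q_t(x,b;\Theta_t)=C_t(x,\mu_t,b)+\rho\big(\hat V_{t+1}(Y;\mathbf H_{t+1})\big),\qquad\hat V_t=\int\min_b\hat Q_t\,dR_t,$$
where $Y\sim P_t(x,\mu_t,b)$ is independent of $\mathbf H_{t+1}$. Both $\hat Q_t$ and $\bar Q_t$ have modulus $c\eta$ in $(x,b)$.

*Step 1: sensitivity of the observer.* Suppose $h,h'$ differ only in the paths of a set $\Gamma$ of $sN$ players. We claim that
$$|\hat V_t(x;h)-\hat V_t(x;h')|\le c\,\eta\big(g^{\circ(T-t)}(s)\big).\tag{6.3}$$
The empirical measures are within $s$ of each other, which settles $t=T$.

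For $t<T$, use the same public variables and couple each player's two transitions maximally. A player $m\notin\Gamma$ separates with probability at most $\eta(s+\mathcal W(\pi^m_t,\pi'^m_t))$, where $\pi'^m_t$ is her action kernel after $h'$. By stability, the new fraction $s'$ of separated players has $\mathbb Es'\le g(s)$. By induction, the left side of (6.3) is at most
$$c\,\eta(s)+c\,\mathbb E\,\eta\big(g^{\circ(T-t-1)}(s')\big).$$
Concavity and $g(s)\ge s$ prove the claim.

*Step 2: player and observer.* The histories $\mathbf H^{n,Y}_{t+1}$ and $\mathbf H_{t+1}$ differ in at most one path. By (6.3),
$$|Q^n_t(\Theta_t,b)-\hat Q_t(X^n_t,b;\Theta_t)|\le L\sup_h|V^n_{t+1}(h)-\hat V_{t+1}(x^n_{t+1};h)|+c\,\eta(\mathfrak i_N).$$
The supremum vanishes when $t+1=T$. Backward induction bounds the left side by $c\,\eta(\mathfrak i_N)$.

*Step 3: observer and representative player.* Let $\varepsilon_t=\sup_{x,b}|\bar Q_t-\hat Q_t|$, a function of the common variables, and let $\varepsilon_T=\eta(w_T)$. Then
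$$\mathbb E\varepsilon_t\le c\,\mathbb E\eta(w_t)+L\,\mathbb E\varepsilon_{t+1},$$
so $\mathbb E\varepsilon_t\le\beta(\mathfrak r_N)$. Together with Step 2, continuity in $x$ and (6.2), this gives
$$\mathbb E\sup_b\big|\bar Q_t(\bar\Theta_t,b)-Q^{I_t}_t(\Theta_t,b)\big|\le\beta(\mathfrak r_N)+c\,\eta(\mathfrak i_N).\tag{6.4}$$

The triple $(\Theta_t,I_t,\bar A_t)$ has the law of $(\Theta_t,n,A^n_t)$ with $n$ uniform and independent of the game. Hence (6.4) proves the estimate for $\bar{\mathfrak R}$. It also bounds $\mathbb E|\bar V_t-V^{I_t}_t|$. Finally,
$$\bar{\mathcal R}_t\le\frac1N\sum_n\mathcal R^n_t+\mathbb Eu_t+\mathbb E(V^{I_t}_t-\bar V_t)_+,\tag{6.5}$$
and Lemma 6.3 completes the proof. ∎

### 6.5 Threat values

**Lemma 6.4.** *The function $M_t$ has modulus $\beta$ in $(x,\xi)$, and its maximum has a Borel maximizer $\psi^*_t(x,\xi)$. In every scenario and at every history,*
$$V^n_t\le M_t(X^n_t,\mu_t)+\beta\big(\mathfrak r_N\mu_t(\sigma)\big).\tag{6.6}$$
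*Suppose that from a given history on, at each date $s$, every $m\ne n$ draws from the conditional law $\psi^*_s(X^n_s,\mu_s)(da\mid X^m_s)$. Then at that history*
$$V^n_t\ge M_t(X^n_t,\mu_t)-\beta\big(\mathfrak r_N\mu_t(\sigma)\big).\tag{6.7}$$

*Proof.* We argue by backward induction. Coupling gives
$$\mathcal W(\Phi_t\psi,\Phi_t\psi')\le\|\Phi_t\psi-\Phi_t\psi'\|\le\eta\big(2\mathcal W(\psi,\psi')\big),$$
so $\mathsf m_t$ has modulus $\beta$. The sets $\{\psi:\psi_{\mathbb X}=\xi\}$ are compact. By gluing, they are 1-Lipschitz in $\xi$ for the Hausdorff distance. This gives the modulus of $M_t$, and the measurable maximum theorem [AB06, Theorem 18.19] gives $\psi^*_t$.

Fix $\Theta_t$ and put $\psi=\frac1N\sum_m\delta_{X^m_t}\otimes\pi^m_t$. Whatever action $b$ player $n$ takes, the mean of $\mu_{t+1}$ is within $1/N$ of $\Phi_t\psi$, and the mean of $\mu_{t+1}(\sigma)$ is at most $\check c\,\mu_t(\sigma)$. By Lemma 6.1,
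$$\Big|\min_b\big\{C_t(X^n_t,\mu_t,b)+\rho\big(M_{t+1}(X^n_{t+1},\mu_{t+1})\big)\big\}-\mathsf m_t(X^n_t,\psi)\Big|\le\beta\big(\mathfrak r_N\mu_t(\sigma)\big).$$
Since $\mathsf m_t(X^n_t,\psi)\le M_t(X^n_t,\mu_t)$, induction gives (6.6).

The value $V^n$ does not depend on $\pi^n$. For (6.7) we may therefore choose $\pi^n_t$ so that $\psi=\psi^*_t$, and the same induction applies. ∎

### 6.6 Proof of Theorem 5.1(c)

Inequality (6.5) also holds for $\bar{\mathcal R}^S_t$ and $\bar V^S_t$. It therefore suffices to show that $v_t=(V^{I_t}_t-\bar V^S_t)_+$ satisfies $\mathbb Ev_t\le\beta(\mathfrak r_N)$. We have $v_T\le\eta(e_T)$.

For $t<T$, condition on $\bar\Theta_t$ and keep the notation of Section 6.3. Let $\kappa_y$ be the law of the argument of $\rho$ in (4.1) when $Y=y$. Put $f(y)=D(\lambda^V_y,\kappa_y)$, which does not depend on $b$. For every $b$,
$$Q^n_t(\Theta_t,b)-\bar Q^S_t(\bar\Theta_t,b)\le c\,\eta(e_t)+L\int f\,dp_b.\tag{6.8}$$

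*Outside $S$.* Here $\kappa_y$ is the point mass at $M_{t+1}(y,\xi_{t+1})$. Replacing $X^n_{t+1}$ by $y$ moves $\mu_{t+1}$ by at most $1/N$ and raises $\mu_{t+1}(\sigma)$ by at most $\sigma(y)$. By Lemma 6.4,
$$V^n_{t+1}(\mathbf H^{n,y}_{t+1})\le M_{t+1}(y,\xi_{t+1})+\beta\big(w_{t+1}+\mathfrak r_N\sigma(y)\big).$$
Assumption 3.2 now gives $\int_{S^c}f\,dp_b\le\beta(e_t+\mathbb E'e_{t+1})$.

*Inside $S$.* Apply the triangle inequality for $D$ along the four laws
$$\lambda^V_y,\qquad\int\lambda^V_z\,\gamma(y,dz),\qquad\int\tilde\lambda^V_z\,\gamma(y,dz),\qquad\kappa_y.$$
The last two are the laws of $V^{I_{t+1}}_{t+1}$ and $\bar V^S_{t+1}$ given $\bar X_{t+1}=y$. Hence
$$f(y)\le\mathbb E'\big[2B\,1_{\{\tilde Y\ne y\}}+\Delta_t+v_{t+1}\,\big|\,\bar X_{t+1}=y\big].$$
Since $p_a(S)=1$, it follows that
$$\int f\,dp_a\le2B\,\eta(e_t)+\mathbb E'[\Delta_t+v_{t+1}].$$
Assumption 3.4 transfers this estimate to every deviation:
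$$\int_Sf\,dp_b=\int_0^{2B}p_b(S\cap\{f>r\})\,dr\le2B\,\eta\Big(\frac1{2B}\int f\,dp_a\Big).$$

Thus, uniformly in $b$, the right side of (6.8) is at most $\beta\big(e_t+\mathbb E'[e_{t+1}+\Delta_t+v_{t+1}]\big)$. Pass to the minima over $b$, integrate over $\bar R_t$, and use (6.2). We obtain $\mathbb Ev_t\le\beta(\mathfrak r_N+\mathbb Ev_{t+1})$, and backward induction finishes the proof. ∎

### 6.7 Proof of Theorem 5.4

We first prove (b), using the classical trigger construction. Split each of $Z_t$ and $R_t$ into $N+1$ independent uniforms. One serves as the common variable, and the others as the players' private variables. The public history then determines $\xi_t$, a mean field history $H^m_t$ for each player, and her recommendation $a^m_t$ under $\alpha$.

Player $m$ is *flagged* at $t+1$ if $X^m_{t+1}\notin S_t(X^m_t,\mu_t,a^m_t)$. Let $\tau$ be the first time of a flag. Before $\tau$ everyone obeys the recommendations. From $\tau$ on, everyone uses the policies of Lemma 6.4 against the player of lowest index flagged at $\tau$. An obedient player is almost surely not flagged. Fix $n$.

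*Step 1: flows.* Let player $n$ use any policy while the others obey forever. This process agrees with the true one up to and including time $\tau$.

Using the same uniforms, construct $N$ copies $\bar X^m$ of the representative player. Couple their transitions maximally with those of $X^m$, independently over $m$. Given the common variables, the copies are independent. Let $s_t$ be the fraction of players $m$ such that $m=n$ or the two paths have separated by time $t$. Then $s_0=1/N$ and, by Lemma 6.1,
$$\mathbb Ew_t\le\mathbb Es_t+c\,\mathfrak r_N,\qquad\mathbb Es_{t+1}\le\mathbb Es_t+\eta(\mathbb Ew_t).$$
Hence $\mathbb E[w_t+s_t]\le\beta(\mathfrak r_N)$, uniformly over the policy of player $n$.

If she obeys too, Lemma 6.1 gives the flow estimates. In that case $H^n_t$ also equals the history of her copy outside an event of probability at most $\sum_{r<t}\mathbb E\eta(w_r)\le\beta(\mathfrak r_N)$.

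*Step 2: scores.* Under obedient play, $u_t=|J^n_t-\bar J_t(H^n_t)|$ satisfies
$$u_T\le\eta(w_T),\qquad\mathbb Eu_t\le c\,\mathbb E\eta(w_t)+L\,\mathbb Eu_{t+1}.$$
Thus $\mathbb Eu_t\le\beta(\mathfrak r_N)$.

*Step 3: best responses.* Fix $t_0$. Let player $n$ obey before $t_0$ and play a minimizer $b_t$ of $Q^n_t$ from then on. Put
$$v_t=\big(\bar V^S_t(H^n_t)-V^n_t\big)_+1_{\{t<\tau\}},$$
so that $v_T\le\eta(w_T)1_{\{T<\tau\}}$.

For $t_0\le t<T$, condition on $\Theta_t$ with $t<\tau$, and write $\mathbb E'$ for the conditional expectation. Set $Y=X^n_{t+1}$, $S=S_t(X^n_t,\xi_t,a^n_t)$, $S'=S_t(X^n_t,\mu_t,a^n_t)$ and
$$U=1_S(Y)\,\bar V^S_{t+1}(H^n_{t+1})+1_{S^c}(Y)\,M_{t+1}(Y,\xi_{t+1}).$$
At the action $b_t$ we have
$$\bar Q^S_t-Q^n_t\le c\,\eta(w_t)+L\,\mathbb E'(U-V^n_{t+1})_+.$$
There are three cases.

- If $Y\in S\cap S'$, then $U-V^n_{t+1}\le v_{t+1}$ almost surely.
- If $Y\notin S'$, player $n$ is punished. Then (4.2), (6.7) and the modulus of $M_{t+1}$ give $U-V^n_{t+1}\le\beta(w_{t+1})$.
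- The event $Y\in S'\setminus S$ has probability at most $\eta(\eta(w_t))$. This follows from Assumption 3.4, since $P_t(X^n_t,\mu_t,a^n_t)(S^c)\le\eta(w_t)$.

By Step 1, $\mathbb E[(w_t+w_{t+1})1_{\{t<\tau\}}]\le\beta(\mathfrak r_N)$. Integration therefore gives $\mathbb Ev_t\le\beta(\mathfrak r_N)+L\,\mathbb Ev_{t+1}$, and so $\mathbb Ev_{t_0}\le\beta(\mathfrak r_N)$.

The history $\mathbf H_{t_0}$ has its obedient law. Combining the three steps,
$$\mathcal R^n_{t_0}\le\mathbb E\big[(\bar J_{t_0}-\bar V^S_{t_0})(H^n_{t_0})\big]+\beta(\mathfrak r_N)\le\bar{\mathcal R}^S_{t_0}+\beta(\mathfrak r_N).$$

For (a), let everyone obey at all histories. This scenario is $0$-stable. Repeat the proof with $S=S'=\mathbb X$. Only the first case occurs, so Assumption 3.4 is not needed. ∎

## Appendix A Examples

### A.1 A cascade, and the proof of Proposition 5.3

First take zero costs, constant policies, and states drawn independently and uniformly from $\{0,1\}$ after time $0$. Every mean field scenario has $\xi_1(1)=\frac12$. The variable $U=2N\mu_1(1)-N$ has $\mathbb EU^2=N$ and $\mathbb EU^4\le3N^2$. Hölder's inequality gives $\mathbb E|U|\ge\sqrt{N/3}$, so
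$$\mathbb E\,\mathcal W(\nu_1,\psi_1)\ge(12N)^{-1/2}.$$

The second game spreads the threat of [CJ23, Appendix A.1] over several periods. All players start at $0$, where the action selects the next state. State $1$ is absorbing. Put $\varepsilon=16^{1-T}\min\{1,\ell^{T-1}/N\}$. The only costs are $C_0=-\varepsilon a$ and $C_T=\xi(1)$.

Everyone plays $0$ at time $0$, and afterwards plays $1$ with probability $\min\{1,\ell\mu_t(1)\}$. On the path all costs vanish, and a first deviation after time $0$ cannot gain.

Suppose one player deviates at time $0$. Let $k_t=N\mu_t(1)$, so that $k_1=1$. Given the past, $k_{t+1}$ stochastically dominates a binomial variable with mean $m=\min\{N,\ell k_t\}\ge1$. By the Paley–Zygmund inequality, $k_{t+1}\ge m/2$ with conditional probability at least $1/8$. Hence
$$\mathbb P\big(k_T\ge2^{1-T}\min\{N,\ell^{T-1}\}\big)\ge8^{1-T}.$$
Thus $\mathbb E\mu_T(1)\ge\varepsilon$, and all exploitabilities vanish.

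For a mean field scenario, let $p=\mathbb P(\bar A_0=1)$. Then $\mathbb E\,\mathcal W(\nu_0,\psi_0)=p$. The representative player cannot affect her terminal cost, so $\bar{\mathcal R}_0=\bar{\mathfrak R}=\varepsilon(1-p)$. The two errors add up to at least $\varepsilon$. Choosing whichever game gives the larger bound proves the proposition. ∎

### A.2 The conjecture on end exploitability

Remark 5.3 of [CJ23] conjectures that their main theorem holds with end exploitabilities on both sides. There the representative player uses the Markov policy induced by the flow.

Take two decision dates, $\mathbb X=\{o,\mathsf u,\mathsf v\}$, $\mathbb A=\{0,1\}$, $x_0=o$ and $\rho=\mathrm{AVaR}_{1/2}$. At time $0$, action $0$ leads to $\mathsf u$ or $\mathsf v$ with equal probability, and action $1$ leads to $\mathsf u$. At time $1$ the state does not move. The running cost is $a$ at $o$ and $\mathsf u$, and $1$ at $\mathsf v$. The terminal cost is zero.

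On a fair two-point lottery, $\rho$ returns the larger value. The optimal score is therefore $1$, and both action sequences $(0,1)$ and $(1,0)$ attain it. For even $N$, let half of the players use each sequence. All assumptions of [CJ23, Theorem 5.1] hold, and $\mathcal R^n_0=0$ for every $n$.

Now consider a flow in which action $1$ has probability $p$ at time $0$, and conditional probability $s$ at $\mathsf u$ at time $1$. Its induced Markov policy has score
$$(1-p)\max\{s,1\}+p(1+s)=1+ps,$$
so its end exploitability is $ps$.

The flow constructed in [CJ23] has $p=\frac12$ and $s=\frac13$. Its end exploitability is $\frac16$ for every even $N$, which disproves the conjecture. The empirical flows converge to this flow, so any other approximating flows have $ps\to\frac16$ as well. In contrast, a representative player who draws one of the two sequences using $Z^p_0$, and remembers it, produces the same flow with $\bar{\mathcal R}_0=0$.
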